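# A Sharp Characterization of Neural Network Expressive Power via Persistent Topology

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are commonly modeled as lying on a low-dimensional manifold, and experiments suggest that topologically complicated classes need larger networks. Existing size bounds nevertheless rely on the smoothness or the reach of the classes. We replace these assumptions by a topological measurement. Slice the class boundary down to a random curve, sweep the curve with a random linear function, and record the persistence barcode. Let $\lambda$ be the mean total length of the bars, and $\beta$ their mean number at resolution $\epsilon/\lambda$. On a $d$-manifold of reach $\tau\ge\epsilon$, the worst-case number of ReLU neurons needed for risk $\epsilon$ is
$$\Big(\tau^{-d}+\lambda\,(\beta/\epsilon)^{(d-1)/2}\Big)^{1/3}$$
up to logarithmic factors. The classes may have any topological type, and neither their reach nor the ambient dimension enters. The topological term also determines the sample complexity when it dominates.

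## 1 Introduction

A basic question about the expressive power of neural networks is how many neurons a classification task requires. Quantitative forms of the universal approximation theorem give answers exponential in the input dimension. When the data lie on a manifold, the input dimension can be replaced by the intrinsic one (Chen et al., 2019b; Schmidt-Hieber, 2019).

Dimension does not distinguish easy from hard tasks on the same manifold. Experiments point to topology as the missing ingredient (Guss & Salakhutdinov, 2018; Naitzat et al., 2020). Yao, Goswami & Chen (2024) turned this observation into a bound for classes assembled from thickened curves. For fixed ambient dimension, and up to logarithms, their networks have size $O(d^2\beta^2/\epsilon+\tau^{-d^2/2})$, where $\beta$ is the sum of the Betti numbers and $\tau$ is the reach of the classes. They close by asking for finer descriptors than these two.

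Betti numbers cannot suffice alone, because the boundary of a topological ball can be wrinkled so as to encode a long string of bits. Reach rules out such wrinkles, but it is a worst-case quantity. One sharp edge or narrow gap makes a reach-based bound blow up, even for a convex class. This leaves open whether a topological measurement can account for the whole cost of a class boundary.

We show that one can. It applies persistent homology to random one-dimensional slices of the boundary and produces two numbers. The first, $\lambda$, is the mean total length of the bars. The second, $\beta_\eta$, is the mean number of bars, where a bar shorter than $\eta$ counts in proportion to its length. Theorem 2 gives the precise form of the following statement.

**Main Theorem (Informal).** *Consider two classes on a $d$-manifold of reach $\tau$, whose common boundary has descriptors $\lambda$ and $\beta=\beta_{\epsilon/\lambda}$. Put $H=\tau^{-d}+\lambda(\beta/\epsilon)^{(d-1)/2}$. Up to logarithmic factors, $H^{1/3}$ ReLU neurons suffice for risk $\epsilon$, and this many are necessary in the worst case.*

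Here $\tau$ concerns only the manifold that carries the data. The classes enter only through their barcodes. With the manifold and the boundary area held fixed, the required size grows like $\beta^{(d-1)/6}$. The classical exponents for convex, Hölder and finite-perimeter classes are special cases of the formula for $H$.

Section 2 reviews earlier work, Section 3 defines the descriptors, and Section 4 presents the results. Full proofs are in the appendix.

## 2 Related Works

**Network size with boundary regularity.** Sharp entropy and estimation rates are known for sets with Hölder or convex boundaries (Dudley, 1974; Bronshtein, 1976; Mammen & Tsybakov, 1995). Petersen & Voigtlaender (2018) obtain optimal ReLU approximation for Hölder boundaries, and Nagler & Langer (2026) treat smooth targets on low-dimensional sets. The results on boundaries use a representation by a bounded number of regular graphs. Our hypothesis gives no such representation: sheets may fold, merge through necks, and accumulate. Our approximants are a many-sheeted version of the wedgelets of Donoho (1999).

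**Network size with topology.** The closest work is Yao et al. (2024), from which we take the aim of splitting the size into a geometric and a topological term. Bianchini & Scarselli (2014), Ergen & Grillo (2024) and Beshkov (2026) study which Betti numbers a network can produce. Ren & Lim (2026) study linking as an obstruction for narrow networks. Persistence of the decision boundary has been used as a regularizer (Chen et al., 2019a), and components of planar slices as an empirical complexity measure (Somepalli et al., 2022). To our knowledge, no earlier work derives matching size bounds from barcodes.

**Slices and barcodes.** Barcodes of linear functions form the persistent homology transform (Turner et al., 2014). Cohen-Steiner & Edelsbrunner (2007) combine them with Crofton's formula to compare length and curvature, an idea that Lemma 1 builds on. Vitushkin-type theorems bound the covering number of a single set by the topology of its slices (Friedland & Yomdin, 2013), whereas we need the complexity of a family of sets. Regularity is known to limit total persistence (Cohen-Steiner et al., 2010), and we argue in the opposite direction. Our passage from planes to the whole space is in the spirit of the low-degree test of Raz & Safra (1997). The conversion of bits into neurons, which produces the cube root, is the bit extraction method of Bartlett et al. (1998; 2019).

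## 3 Preliminaries

Throughout, $d\ge2$. The constants $c,C>0$, and those implicit in $O$ and $\asymp$, depend only on $d$ unless stated otherwise.

**Labeled manifolds.** A labeled manifold consists of a closed smooth $d$-manifold $\mathcal M\subset\mathbb R^D$ of volume 1 and a compact $d$-dimensional submanifold $\mathcal M_1\subset\mathcal M$. The boundary $\Sigma$ of $\mathcal M_1$ is smooth and may be empty. Neither manifold need be connected. The smoothness of $\Sigma$ is used only qualitatively.

**Barcodes of curves.** Let $f$ be a smooth function on a 1-manifold. A *cap at level $t$* is a compact arc with $f=t$ at its ends and $f>t$ inside. Its *height* is the maximum of $f-t$ on the arc.

On a finite union of circles, the barcode of $f$ records the components of $\{f>t\}$ as $t$ decreases. A bar starts at a local maximum and ends when its component joins an older one. We end the oldest bar of each circle at the minimum of $f$ on that circle. For almost every $t$, the caps at level $t$ correspond to the bars containing $t$. Writing $|b|$ for the length of a bar, we get
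$$\sum_b\min(|b|,\eta)=\int\#\{\text{caps at level }t\text{ of height}\le\eta\}\,dt.\tag{1}$$
This is the only property of barcodes that the upper bound uses.

**Definition 1 (Sliced Persistence).** Let $w_1,\dots,w_{d-1}$ be independent standard Gaussian vectors in $\mathbb R^D$. By Sard's theorem, for almost every $z\in\mathbb R^{d-2}$ the slice
$$\Gamma_z=\{x\in\Sigma: w_i\cdot x=z_i\text{ for }i\le d-2\}$$
is a finite union of circles. Summing over the bars of $x\mapsto w_{d-1}\cdot x$ on $\Gamma_z$, set
$$\lambda(\Sigma)=\mathbb E\int\sum_b|b|\,dz,\qquad \beta_\eta(\Sigma)=\mathbb E\int\sum_b\min\Big(1,\frac{|b|}{\eta}\Big)dz.$$
For $d=2$ the only slice is $\Sigma$ itself.

By (1) and the area formula, $\lambda(\Sigma)$ equals $\operatorname{area}(\Sigma)$ times a constant depending only on $d$. Also $\beta_\eta\le\lambda/\eta$, and $\beta_{\theta\eta}\le\beta_\eta/\theta$ for $0<\theta\le1$.

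**Reach.** The manifold $\mathcal M$ has reach at least $\tau$ if every point at distance less than $\tau$ from it has a unique nearest point on it (Federer, 1959).

**Problem setup.** A ReLU network alternates affine maps with the coordinatewise map $\sigma(t)=\max(t,0)$. Its *size* is the total number of hidden neurons, and its *depth* is the number of affine maps. The weights are unrestricted. The risk of a network $g$ is
$$R(g)=\int_{\mathcal M}(g-I_{\mathcal M_1})^2.$$
Under any distribution with density at most $\kappa$, the risk is at most $\kappa R(g)$.

**Definition 2 (Manifold Family).** The family $\mathbb M(\tau,\lambda,\beta,\epsilon)$ consists of the labeled manifolds such that $\mathcal M$ has reach at least $\tau$ and lies in the ball of radius $1/\tau$ about the origin, $\lambda(\Sigma)\le\lambda$, and $\beta_{\epsilon/\lambda}(\Sigma)\le\beta$.

**Definition 3 (Decision Diagram).** A decision diagram is a rooted directed acyclic graph. Each inner node tests an inequality $a\cdot x>b$ and passes to one of two successors. Each leaf outputs 0 or 1. The depth is the length of the longest path.

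## 4 Main Results

We first show that, in Euclidean space, simple barcodes force a class to be close to a small decision diagram. We then transfer this result to $\mathcal M$ with random charts and convert the diagram into a network.

### 4.1 Complexity Arising from Persistence

In this subsection, $\Sigma$ is a smooth hypersurface of finite area that is relatively closed in an open set $\Omega\subset\mathbb R^d$. The labeling $\chi:\Omega\setminus\Sigma\to\{0,1\}$ is locally constant and changes value across $\Sigma$.

For a plane curve $\Gamma$, let $K_\eta(\Gamma)$ be the right side of (1) for $f(x)=v\cdot x$, averaged over unit vectors $v$. Put
$$K_\eta(\Sigma)=\int K_\eta(\Sigma\cap\Pi)\,d\Pi,$$
where $d\Pi$ is the invariant measure on affine 2-planes. This is the local counterpart of $\eta\beta_\eta$.

For $p\in\Gamma$, let $\gamma_p$ parametrize $\Gamma$ at unit speed with $\gamma_p(0)=p$, periodically if the component is closed. Its deviation from the tangent is
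$$\Delta_\rho(p)=\max_{|s|\le\rho}|\gamma_p(s)-p-s\gamma_p'(0)|.$$

**Lemma 1 (Straightness of Slices).** *Let $\Gamma$ be a smooth 1-manifold, relatively closed in an open subset of the plane. Suppose that this open set contains the $4\rho$-neighborhood of a measurable set $\Omega'$. Then for every $\eta>0$,*
$$\int_{\Gamma\cap\Omega'}\Delta_\rho\,ds\le C\Big(\eta\operatorname{length}(\Gamma)+\frac{\rho^2}{\eta}K_\eta(\Gamma)\Big).$$

The main difficulty is to assemble straight slices into flat sheets. The error must be linear in the average deviation, with a constant that does not depend on the number of sheets.

A *stack* consists of orthogonal coordinates $(y,t)\in\mathbb R^{d-1}\times\mathbb R$, affine functions $a_1(y),\dots,a_m(y)$, and labels $c_0,\dots,c_m$. Put $a_0=-\infty$ and $a_{m+1}=\infty$. The stack finds by bisection an index $j$ with $a_j(y)<t\le a_{j+1}(y)$, and outputs $c_j$. Bisection finds such an index even if the values $a_j(y)$ are not ordered. A stack is thus a diagram with $m$ tests and depth $\lceil\log_2(m+1)\rceil$.

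Write $B_r$ for the open ball of radius $r$ about the origin.

**Proposition 1 (From Slices to Sheets).** *There are constants $T$ and $\rho$, depending only on $d$, with the following property. Suppose $B_{2T+\rho}\subset\Omega$, and let*
$$\delta=\int d\Pi\int_{\Sigma\cap\Pi\cap B_{2T}}\Delta_\rho\,ds.$$
*Then some stack with $m\le C\operatorname{area}(\Sigma\cap B_{2T})$ agrees with $\chi$ on $B_1$ outside a set of volume $C\delta$.*

The stack is made of the tangent hyperplanes at the points where one well-chosen line meets $\Sigma$. Applying the proposition on a grid gives our first theorem.

**Theorem 1 (Complexity Arising from Persistence).** *Let $\Omega$ contain the $r$-neighborhood of a cube $Q$ of side $r$. Let $\eta>0$ and $h=2^{-l}r\le cr$, and put $M=1+h^{1-d}\operatorname{area}(\Sigma)$. There is a decision diagram with $O(lM)$ nodes and depth $O(l+\log M)$ that agrees with $\chi$ on $Q$ outside a set of volume*
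$$C\Big(\eta\operatorname{area}(\Sigma)+\frac{h^2}{\eta}K_\eta(\Sigma)\Big).$$

### 4.2 Overall Complexity

To locate a point of $\mathcal M$ at no cost in $D$, we use a known embedding result.

**Proposition 2 (from Theorem 2 of Eftekhari & Wakin, 2015).** *Let $\mathcal M$ have volume 1 and reach at least $\tau$, where $\tau\le c$. Let $W$ be a standard Gaussian $k\times D$ matrix with $k\ge C\log(1/\tau)$. With probability at least $0.9$, the map $W/\sqrt k$ preserves all distances between points of $\mathcal M$ up to a factor in $[2/3,4/3]$.*

**Theorem 2 (Main Theorem).** *There is a constant $C_0=C_0(d)$ such that the following holds. Let $0<\epsilon\le\tau\le1/C_0$ and $C_0\le\lambda\le\beta\le\lambda^2/\epsilon$. Put*
$$H=\tau^{-d}+\lambda\,(\beta/\epsilon)^{(d-1)/2},$$
*and let $\tilde O$ hide a factor $\log^CH$.*

1. *For every member of $\mathbb M(\tau,\lambda,\beta,\epsilon)$ and every integer $1\le q\le H^{1/3}$, there is a ReLU network $g$ of depth $\tilde O(q)$ and size $\tilde O(\sqrt{H/q})$ with $R(g)\le\epsilon$. In particular, size $\tilde O(H^{1/3})$ suffices.*
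2. *Let $D>d$. If every member admits a network of size at most $N$, depth at most $L$ and risk at most $\epsilon$, then $N^3\ge cH$ and $N^2L\log(2N)\ge cH$.*

The condition $\beta\le\lambda^2/\epsilon$ loses nothing, since $\beta_\eta\le\lambda/\eta$.

*Proof Sketch.* On a patch of radius $c\tau$, a Gaussian map to $\mathbb R^d$ is a chart with constant probability. Planar slices in this chart are pieces of the slices in Definition 1. We apply Theorem 1 in each chart with $\eta\approx\epsilon/\lambda$ and $h\approx\min(\tau,\sqrt{\epsilon/\beta})$, obtaining a diagram with $\tilde O(H)$ nodes. A network stores this diagram in its weights and follows one path through it. For the lower bound, we place independent bumps on about $\lambda$ nested spheres. Appendices A.4 and A.5 give the details.

**Corollary 1 (Sample Complexity).** *In the setting of Theorem 2, $\tilde O(H/\epsilon)$ uniform labeled samples suffice to learn any member to risk $\epsilon$ with probability $2/3$, without knowledge of $\mathcal M$. If $D>d$, then $c\lambda(\beta/\epsilon)^{(d-1)/2}/\epsilon$ samples are necessary.*

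The table evaluates the topological term for boundaries in a bounded flat part of $\mathcal M$. Here $m\ge1$ and $\mathrm{II}$ is the second fundamental form. The entries are verified in Appendix A.6.

| Boundary | $\lambda$ | $\beta_\eta$ | Topological term |
|---|---|---|---|
| Area at most $m$ | $O(m)$ | $O(m/\eta)$ | $m^d\epsilon^{-(d-1)}$ |
| Uniformly $C^s$, $1<s\le2$ | $O(1)$ | $O(\eta^{1-2/s})$ | $\epsilon^{-(d-1)/s}$ |
| $\int_\Sigma(1+\lVert\mathrm{II}\rVert)\le m$ | $O(m)$ | $O(m)$ | $m^{(d+1)/2}\epsilon^{-(d-1)/2}$ |
| $m$ disjoint convex bodies or round solid tori | $O(m)$ | $O(m)$ | $m^{(d+1)/2}\epsilon^{-(d-1)/2}$ |

The third row extends the Dudley–Bronshtein exponent from convex bodies to all domains with bounded area and integrated curvature.

More generally, fix $\tau$ and $\lambda$, and suppose that $\beta_\eta=O(\eta^{-\alpha})$ with $0\le\alpha\le1$. Up to logarithms, the risks attainable with $N$ neurons and with $n$ samples are
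$$N^{-6/((d-1)(1+\alpha))}\qquad\text{and}\qquad n^{-2/(2+(d-1)(1+\alpha))}.$$
The growth exponent of the barcode therefore plays the role of smoothness $2/(1+\alpha)$.

Ordinary Betti numbers cannot see this distinction. For bounded $\lambda$, the instances that force the topological term can all be taken diffeomorphic to a ball.

## 5 Conclusion

The worst-case cost of a class boundary is determined, up to logarithms, by two averages of the barcodes of its slices. Reach is needed only to locate a point on the underlying manifold.

Our constants are not polynomial in $d$, the risk is taken under bounded densities, and the learner of Corollary 1 is not claimed to be efficient. We also leave open whether bars shorter than $\eta$ can be discarded instead of being counted fractionally.

## A Appendix

### A.1 Preliminary Results

**Integral geometry** (Schneider & Weil, 2008). Lines and planes are measured by choosing a uniform direction and then an offset with Lebesgue measure. Almost all of them are transverse to a given hypersurface $\Sigma$, and we disregard the rest. For $f\ge0$, Crofton's formula and the coarea formula give
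$$\int\sum_{p\in\ell\cap\Sigma}f(p)\,d\ell=C\int_\Sigma f,\tag{A.1}$$
$$\int d\Pi\int_{\Sigma\cap\Pi}f(p,\Pi)\,ds=\int_\Sigma\mathbb E_V\big[f(p,p+V)\,|P_V\nu_p|\big]\,dp.\tag{A.2}$$
Here $\nu_p$ is the unit normal and $P_V$ is the projection onto a uniform two-dimensional subspace $V$.

A *flag* is a pair $\ell\subset\Pi$. The invariant measure on flags is obtained by choosing a line and then a uniform plane containing it. Up to a constant factor, it is also obtained by choosing a plane and then a line in it.

**Charts** (Federer, 1959; Niyogi et al., 2008). Let $\mathcal M$ have reach at least $\tau$, and let $x\in\mathcal M$. A neighborhood of $x$ is parametrized by $\phi(y)=x+y+\psi(y)$, where $y\in T_x\mathcal M$ and $|y|<c\tau$. The map $\psi$ takes values in the normal space and satisfies $\psi(0)=0$, $\nabla\psi(0)=0$ and $\|\nabla^2\psi\|\le C/\tau$. The image of $\phi$ contains $\mathcal M\cap B(x,c\tau)$. In particular, $\mathcal M\cap B(x,s)$ has volume $\asymp s^d$ for $s\le c\tau$.

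**VC dimension** (Bartlett et al., 2019). A ReLU architecture on a directed acyclic graph with $P$ parameters, $N$ units and $L$ layers has VC dimension $O(\min(PN,\ PL\log P))$.

### A.2 Straightness of Slices

**Proof of Lemma 1.** Consider a unit-speed arc $\gamma$ of length $r=4\rho$. Let $e$ be $r$ minus the length of its chord, and let $u$ be a unit vector along the chord, arbitrary if the chord vanishes. Then $\int|\gamma'-u|^2=2e$, so
$$\int|\gamma'-u|\le a:=\sqrt{2re}.$$

Suppose that a generic line meets the arc $k$ times and the chord $k_0\in\{0,1\}$ times. Then $k\equiv k_0\pmod 2$. The caps on the two sides of the line number $(k-1)_+\ge(k-k_0)/2$. Crofton's formula therefore gives $e\le2\pi K_\infty(\gamma)$.

Every cap of $v\cdot\gamma$ has height at most $a$. Indeed, if $v\cdot u\le0$, then $v\cdot\gamma$ cannot rise by more than $a$ on any interval. If $v\cdot u\ge0$, it cannot fall by more than $a$.

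A cap at level $t$ with height in $(j\eta,(j+1)\eta]$ contains a cap at level $t+j\eta$ with height at most $\eta$. Distinct caps at level $t$ give distinct caps in this way. Hence $K_\infty(\gamma)\le\lceil a/\eta\rceil K_\eta(\gamma)$. If $a>\eta$, it follows that $a^2\le8\pi raK_\eta(\gamma)/\eta$. In all cases,
$$a\le\eta+8\pi rK_\eta(\gamma)/\eta.\tag{A.3}$$

On the middle half of the arc, $\Delta_\rho(\gamma(s))\le a+\rho|\gamma'(s)-u|$. So the integral of $\Delta_\rho$ over the middle half is at most $3\rho a$.

Integrate this bound as the midpoint of the arc ranges over all points of $\Gamma$ within arclength $\rho$ of $\Gamma\cap\Omega'$. Each point of $\Gamma\cap\Omega'$ receives weight $2\rho$, and each cap of $\Gamma$ receives weight at most $4\rho$. These counts remain true, with multiplicity, when the arcs wrap around a short closed component. Now (A.3) gives the lemma. ∎

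Call a point $p$ *flat* if $\Delta_\rho(p)\le1$.

**Lemma 2 (Flat Arcs Are Nearly Parallel).** *Given $T,\alpha>0$, the following holds for all sufficiently large $\rho$. If $p,q$ are flat points of an embedded plane 1-manifold and $|p-q|\le4T$, then their tangent lines make an angle of at most $\alpha$.*

*Proof.* Suppose that the angle exceeds $\alpha$, and let $u,u'$ be the unit tangents. The map $F(s,s')=\gamma_p(s)-\gamma_q(s')$ differs by at most $4T+2$ from the linear map $L(s,s')=su-s'u'$, and $\|L^{-1}\|\le C/\alpha$. For large $\rho$, the map $z\mapsto z-L^{-1}F(z)$ sends $[-\rho/2,\rho/2]^2$ into itself. By Brouwer's theorem, $\gamma_p(s)=\gamma_q(s')$ for some $(s,s')$ in this square.

Since the curve is embedded, $\gamma_p(s+\rho/2)=\gamma_q(s'\pm\rho/2)$ for one choice of sign. Flatness gives $|u\mp u'|\,\rho/2\le4$, which is false for large $\rho$. ∎

### A.3 Approximating the Boundary by Stacks

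**Proof of Proposition 1.** Step 2 produces a slope bound $S\ge1$ that depends only on $d$. We set $T=100S$, choose $\alpha\le\pi/8$ with $\arctan S+\alpha\le\arctan2S$, and take $\rho\ge60S$ as in Lemma 2. The constants in Steps 1 and 2 do not depend on $T$ or $\rho$, so these choices are not circular.

Let $c_1$ be a small constant. If $\delta>c_1$, any constant label works. If $\operatorname{area}(\Sigma\cap B_1)\le\delta/c_1$, the majority label works by the Poincaré inequality. We may therefore assume
$$\delta\le c_1,\qquad \operatorname{area}(\Sigma\cap B_1)>\delta/c_1.\tag{A.4}$$

Write $\Delta(p,\Pi)$ for the deviation of $\Sigma\cap\Pi$ at $p$. For a flag, put
$$F(\ell,\Pi)=\sum_{p\in\ell\cap\Sigma\cap B_{2T}}\Delta(p,\Pi).$$
Applying (A.1) inside each plane gives $\int F=C\delta$. Call a flag *good* if $F\le1$. The other flags have measure at most $C\delta$.

We will use the following observation twice.

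$(*)$ Suppose that $p$ is flat in $\Pi$. Let $\ell\subset\Pi$ pass within distance 1 of $p$ and make an angle of at least $3\pi/8$ with the tangent at $p$. Then $\ell$ meets $\Sigma$ within distance 3 of $p$.

This holds because $3\sin(3\pi/8)>2$, so $\gamma_p(3)$ and $\gamma_p(-3)$ lie on opposite sides of $\ell$.

**Step 1: many lines meet $\Sigma$.** Let $\pi_p$ be the probability measure on planes through $p$ with density proportional to $|P_V\nu_p|$. By (A.2) and (A.4), some $p\in\Sigma\cap B_1$ is flat outside a set of planes of $\pi_p$-measure $Cc_1$.

Consider the lines that pass within distance 1 of $p$ and make an angle of at most $\pi/8$ with $\nu_p$. They have constant positive measure. The plane spanned by $p$ and a random such line has a law that is absolutely continuous with respect to $\pi_p$. Up to a rigid motion, both laws are independent of $p$ and $\Sigma$. For small $c_1$, therefore, $(*)$ applies to at least half of these lines. Hence the lines meeting $\Sigma\cap B_4$ have measure at least $c$.

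**Step 2: many lines meet $\Sigma$ at a definite angle.** For small $c_1$, the good flags whose line meets $\Sigma\cap B_4$ have measure at least $c$. In each plane, the lines meeting $B_4$ have bounded measure. So the planes containing a flat point in $B_4$ have measure at least $c$.

In each such plane take the lines described in $(*)$, and again keep only the good flags. We obtain a set $\mathcal F$ of flags of measure at least $c$. For $(\ell,\Pi)\in\mathcal F$, the set $\ell\cap\Sigma\cap B_7$ is nonempty and its points are flat. By Lemma 2, the tangent in $\Pi$ at each of these points makes an angle of at least $\pi/4$ with $\ell$.

For $q\in\ell\cap\Sigma$, view $T_q\Sigma$ as the graph of an affine function over $\ell^\perp$. Call the norm of its gradient the *slope* of $q$. Suppose that $\ell$ has a point of slope greater than $S$ in $B_7$. Then a uniform plane containing $\ell$ gives a flag of $\mathcal F$ with probability at most $C/S$.

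The lines meeting $B_7$ have bounded measure. So for a large constant $S$, the set
$$\mathcal E=\{\ell:\ \text{some }q\in\ell\cap\Sigma\cap B_7\text{ has slope at most }S\}$$
has measure at least $c$.

**Step 3: the stack of a line.** Fix $\ell\in\mathcal E$ and such a point $q$. Choose orthogonal coordinates centered at the origin in which $\ell=\{y_0\}\times\mathbb R$, and call the last coordinate the height. Put $\sigma_y=\{y\}\times[-T,T]$.

Let $p_1,\dots,p_m$ be the points of $\Sigma\cap\sigma_{y_0}$ in increasing order. Let $p_0,p_{m+1}$ be the ends of $\sigma_{y_0}$, which avoid $\Sigma$ for almost every $\ell$. Define $a_j$ to be the affine function with graph $T_{p_j}\Sigma$, and $c_j$ to be the value of $\chi$ between $p_j$ and $p_{j+1}$.

Let $|y|<1$, let $\ell'=\{y\}\times\mathbb R$, and let $\Pi$ be the plane spanned by $\ell$ and $\ell'$.

*Claim. Suppose that both $(\ell,\Pi)$ and $(\ell',\Pi)$ are good. Then the stack is correct at every $x=(y,t)\in B_1\setminus\Sigma$ that satisfies*
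$$|t-a_j(y)|>3S\,\Delta(p_j,\Pi)\quad\text{for }1\le j\le m.\tag{A.5}$$

Every point $p\in\Sigma\cap(\sigma_{y_0}\cup\sigma_y)$ is flat in $\Pi$. Comparing it with $q$ by Lemma 2 shows that its tangent in $\Pi$ has slope at most $2S$.

Let $V\subset\Pi$ be the open strip of half-width 10 about $\ell$. The point $p$ is within distance 8 of $\ell$, and $\rho\ge60S$. So the two halves of $\gamma_p$ first leave $V$ through opposite sides. The component $X(p)$ of $\Sigma\cap V$ containing $p$ therefore divides $V$ into an upper and a lower part. It stays within vertical distance $3S\Delta(p,\Pi)$ of the tangent at $p$. In particular, its height varies by at most $46S$.

Call the components $X(p)$ *crosscuts*. There are finitely many, and distinct ones are disjoint, so they are linearly ordered. Let $n(x')$ be the number of crosscuts below a point $x'$. Both $n$ and $\chi$ change parity across a crosscut, so $n+\chi \pmod 2$ extends continuously across it. The set $\sigma_{y_0}\cup X(q)\cup\sigma_y$ is connected and meets $\Sigma$ only in crosscuts. Hence $n+\chi\pmod 2$ is constant on this set.

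Let $j$ be the index found by bisection, and let $J$ be the open segment between $p_j$ and $p_{j+1}$. By (A.5), $x$ lies above $X(p_j)$ if $j\ge1$, and below $X(p_{j+1})$ if $j<m$. Suppose that some crosscut $X$ has $x$ below it and $J$ above it.

- If $j\ge1$, then $p_j$ lies on or above $X$. So $x$ lies below $X(p_j)$, a contradiction.
- If $j=0$, then $X$ has a point of height at most $-T$ and a point of height at least $-1$. This contradicts $46S<T-1$.

The opposite configuration is excluded symmetrically. Thus $n$ has the same value at $x$ as on $J$, and $\chi(x)=c_j$. This proves the claim.

**Step 4: averaging.** If both flags are good, the errors on $\ell'\cap B_1$ have length at most $6S\,F(\ell,\Pi)$. Otherwise they have length at most $2\le2F(\ell,\Pi)+2F(\ell',\Pi)$. So the error volume of the stack satisfies
$$\operatorname{err}(\ell)\le C\int_{|y|<1}\big(F(\ell,\Pi)+F(\ell',\Pi)\big)\,dy.$$

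Integrate over $\ell\in\mathcal E$, and enlarge the domain to all pairs of parallel lines at distance at most 8. The two terms become equal by symmetry. Polar coordinates for $y-y_0$ then give
$$\int_{\mathcal E}\operatorname{err}(\ell)\,d\ell\le C\int F\le C\delta.$$
By (A.1), also $\int_{\mathcal E}m\,d\ell\le C\operatorname{area}(\Sigma\cap B_{2T})$. Since $\mathcal E$ has measure at least $c$, Markov's inequality yields one line for which both required bounds hold. ∎

**Proof of Theorem 1.** Divide $Q$ into cubes of side $h$, called cells. Apply Proposition 1, rescaled by $h'=\sqrt d\,h$, at the center of each cell. Both $\delta$ and volume scale with the $d$-th power of length.

The balls of radius $2Th'$ have bounded overlap. So the stacks have $O(M)$ tests in total, and their total error is at most
$$C\int d\Pi\int_{\Sigma\cap\Pi\cap\Omega'}\Delta_{\rho h'}\,ds,$$
where $\Omega'$ is the union of these balls. Since $h\le cr$, Lemma 1 applies in each plane. Together with (A.2), it gives the stated error bound.

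In a cell whose stack has no tests, use the majority label of the cell. This cannot increase the error. Call a cell *active* if its stack has a test, or if it shares a face with a cell of different majority label. In the second case, the relative isoperimetric inequality shows that $\Sigma$ has area at least $ch^{d-1}$ in the union of the two cells. Hence there are $O(M)$ active cells.

Subdivide $Q$ dyadically, splitting only the cubes that properly contain an active cell. This takes $O(lM)$ tests and depth $O(l)$. Each final cube either carries one constant label or is an active cell, to which we attach its stack. ∎

### A.4 Overall Complexity: Upper Bound

**Proposition 3 (A Diagram on Random Features).** *Assume the hypotheses of Theorem 2. There is $k=O(\log(1/\tau))$ such that the following holds for each member of the family. With probability at least $1/2$ over a standard Gaussian $k\times D$ matrix $W$, some decision diagram in $Wx$ misclassifies volume at most $\epsilon/2$. It has $\tilde O(H)$ nodes, depth $\tilde O(1)$, and coefficients of $O(\log H)$ bits.*

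*Proof.* **Random charts.** Let $r$ be a small constant multiple of $\tau$, and let $x_1,\dots,x_J$ be a maximal $r$-separated subset of $\mathcal M$. Then $J=O(\tau^{-d})$. Let $U_j$ be the image of $\{|y|<30dr\}$ under the chart $\phi_j$ at $x_j$. The sets $U_j$ have bounded overlap.

Identify each tangent space isometrically with $\mathbb R^d$. Call a $d\times D$ matrix $G$ *suitable for $j$* if $\|\nabla(G\phi_j)-I\|\le1/2$ on $\{|y|<30dr\}$. In that case $G$ maps $U_j$ diffeomorphically, with bounded distortion, onto an open set containing $B(Gx_j,15dr)$.

A standard Gaussian $G$ is suitable for $j$ with probability at least $c$. Indeed, $G\nabla\phi_j(0)$ is a standard Gaussian $d\times d$ matrix, so it is within $1/4$ of $I$ with constant probability. The remainder $G\nabla\psi_j(y)$ is independent of it and vanishes at $0$. Its entries have increments of standard deviation at most $C|y-y'|/\tau$. Dudley's entropy integral bounds its expected supremum by $Cr/\tau\le1/8$.

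Let $k\asymp\log(1/\tau)$ be a sufficiently large power of two, and let $G_1,\dots,G_{\lfloor k/d\rfloor}$ be disjoint blocks of $d$ rows of $W$. Put $\eta=c_2\epsilon/\lambda$ with $c_2$ small. Each of the following events has probability at least $0.9$.

- (a) The conclusion of Proposition 2 holds.
- (b) $|Wx_1|\le C\sqrt k/\tau$.
- (c) Every $j$ has a suitable block.
- (d) $\sum K_\eta(G_i(\Sigma\cap U_j))\le Ck\,\eta\,\beta_\eta(\Sigma)$, where the sum is over all pairs with $G_i$ suitable for $j$.

Only (d) needs further argument. The quantity $K_\eta$ can be computed by drawing a uniform orthogonal matrix $O$, slicing with its first $d-2$ rows, and sweeping with the next row. For suitable $G_i$, the caps counted in this way are the caps of $\Sigma$ for the rows of $OG_i$ that lie in $U_j$. The matrix $OG_i$ is standard Gaussian, and each cap lies in boundedly many $U_j$. By (1), the expected sum over $j$ is at most $C\eta\beta_\eta(\Sigma)$. Markov's inequality gives (d).

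Assume from now on that all four events hold.

**Finding a chart.** Take a grid in $\mathbb R^k$ whose side $s\in(r/4,r/2]$ is a power of two. By (a), points of $\mathcal M$ sent by $W$ to the same grid cell are at distance at most $r$. So each occupied cell has an index $j$ such that all its preimages in $\mathcal M$ are within $2r$ of $x_j$.

Cover $\mathcal M$ by $O((k^{3/2}/\tau)^d)$ sets whose images have diameter at most $s/k$. Shift each coordinate of the grid by an independent uniform multiple of $s/k$. Each image then meets at most $(1+2/k)^k<8$ cells on average. Fix a shift with $\tilde O(\tau^{-d})$ occupied cells.

By (a) and (b), $|Wx|\le C\sqrt k/\tau$ on $\mathcal M$. Bisect the coordinates in turn, pruning empty branches. This finds the cell with $\tilde O(\tau^{-d})$ nodes and depth $\tilde O(1)$. All cells with index $j$ then lead to one shared subdiagram.

**Classifying in a chart.** Let $G$ be a block suitable for $j$. The cube $Q_j$ of side $8r$ centered at $Gx_j$ contains the images of all points sent to chart $j$. Apply Theorem 1 to $Q_j$, with $\Omega=G(U_j)$ and with the largest admissible
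$$h\le c_3\min\Big(\tau,\sqrt{\epsilon/(k\beta)}\Big).$$
By (d) and the inequality $\beta_\eta\le\beta/c_2$, the total error is at most $C(\eta\lambda+h^2k\beta/c_2)$. This is at most $\epsilon/4$ if we choose first $c_2$ and then $c_3$ small.

The number of nodes is $\tilde O(J+\lambda h^{1-d})=\tilde O(H+\lambda\tau^{1-d})$. Moreover, $\lambda\tau^{1-d}\le H$. This is clear if $\lambda\le1/\tau$, and otherwise it follows from $\beta/\epsilon\ge\lambda/\tau\ge\tau^{-2}$.

Finally, normalize each test in a chart to have a unit normal. Its offset is then at most $H^C$. Rounding all these tests to precision $H^{-C'}$, with $C'$ large, changes the output on volume at most $\epsilon/4$. The grid tests already have $O(\log H)$ bits. ∎

**Lemma 3 (From Diagrams to Networks).** *Consider a diagram on $\mathbb R^k$ with at most $n$ nodes, depth $\Lambda\ge1$, and $b$-bit fixed-point coefficients. Let $1\le q\le n$, and let $\mu$ be a compactly supported probability measure. There are $[0,1]$-valued ReLU networks of depth $O(\Lambda q)$ and size*
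$$O\big(\Lambda(kb+\log n)(\sqrt{n/q}+q)\big)$$
*that agree with the diagram outside a set of arbitrarily small $\mu$-measure.*

*Proof.* Put $s=\lceil\sqrt{n/q}\rceil$, and address the nodes by triples $(i_1,i_2,i_3)\in[s]\times[s]\times[q]$. Each node has a record of $O(kb+\log n)$ bits, listing its test, its successors and its label. A leaf is its own successor.

We first retrieve one bit $\theta_{i_1i_2i_3}$ of the record. Let $\omega_{uv}=\sum_{l\le q}\theta_{uvl}2^{-l}\in[0,1)$. Hat functions compute the indicators $e_u=1[i_1=u]$ and $e'_v=1[i_2=v]$ with $O(s)$ neurons. Another $s$ neurons compute
$$\sum_u\sigma\Big(\sum_v\omega_{uv}e'_v+e_u-1\Big)=\omega_{i_1i_2}.$$
Then $q$ steps of constant size remove the leading binary digit one at a time, and keep the digit in position $i_3$. These steps are exact, because all numbers involved are multiples of $2^{-q}$.

Retrieve all bits of the record in parallel, carrying the input along. For a bit $\theta$ and $|z|\le B$, we have $\theta z=\sigma(z+2B\theta-B)-B\theta$. This identity lets us evaluate the affine form $z$ of the test and select the successor.

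We replace $1[z>0]$ by $(\sigma(z)-\sigma(z-\xi))/\xi$. This is exact unless $0<z<\xi$, and the union of these exceptional sets has measure tending to 0 with $\xi$. Repeat the whole stage $\Lambda$ times, read the label, and clip the output to $[0,1]$. ∎

**Proof of Theorem 2(1).** Apply Lemma 3 to the diagram of Proposition 3, taking $H\le n=\tilde O(H)$, and absorb $W$ into the first affine map. The size bound follows because $q\le\sqrt{H/q}$. ∎

**Upper bound in Corollary 1.** Draw three independent matrices $W$. Minimize the empirical error over all diagrams of the size given in Proposition 3, on any of the three feature maps. There are $2^{\tilde O(H)}$ candidates, and with probability at least $7/8$ one of them has error at most $\epsilon/2$. In that case, the multiplicative Chernoff bound and a union bound show that $\tilde O(H/\epsilon)$ samples give a minimizer of error at most $\epsilon$ with probability $0.9$. ∎

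### A.5 Overall Complexity: Lower Bound

Suppose that $\Sigma$ lies in an affine $d$-plane. Then the slices of Definition 1 are its planar sections, and their measure is a constant multiple of $d\Pi$. Each bar starts at a local maximum. So the mean number of bars of a section is at most a constant times its total absolute curvature. The curvature of the section by $p+V$ is at most $\|\mathrm{II}_p\|/|P_V\nu_p|$ at $p$. Thus (A.2) gives
$$\beta_\eta(\Sigma)\le C\int_\Sigma\|\mathrm{II}\|\quad\text{for all }\eta>0.\tag{A.6}$$

**Proof of Theorem 2(2).** We construct two subfamilies in $\mathbb R^{d+1}$. Each has a fixed manifold containing disjoint sets $Z_1,\dots,Z_n$ of equal volume and total volume at least $64\epsilon$. These sets can be labeled arbitrarily, while the labels elsewhere stay fixed.

**The geometric term.** Take $n\asymp\tau^{-d}$ congruent $d$-spheres with radius in $[\tau,2\tau]$ and total volume 1. Place them in a bounded region, at mutual distances at least $2\tau$. Let the $Z_i$ be these spheres. Every labeling has $\Sigma=\emptyset$.

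**The topological term.** Fix a closed hypersurface of volume 1 that contains a flat $d$-ball of radius $3r_0$, where $r_0$ is a constant. Put
$$k=\lfloor c_4\lambda\rfloor,\qquad w=C_1\sqrt{\epsilon/\beta}.$$
We choose $c_4$ small, then $C_1$ large, and then $C_0$ large. In particular, $k\ge1$ and $w$ is small.

On the unit sphere $S^{d-1}$, choose $n_0\asymp w^{1-d}$ congruent smooth bumps $\zeta_l$ with disjoint supports and values in $[0,1]$, such that
$$\int\zeta_l\asymp w^{d-1},\qquad|\nabla\zeta_l|\le C/w,\qquad\|\nabla^2\zeta_l\|\le C/w^2.$$
For $\xi\in\{0,1\}^{k\times n_0}$, let $\Sigma_\xi$ be the union of the radial graphs of the functions
$$r_0(1+i/k)+a_i\sum_l\xi_{il}\zeta_l,\qquad i=1,\dots,k.$$
Choose $a_i\asymp\epsilon/k$ so that the region $Z_{il}$ under each bump has volume exactly $64\epsilon/(kn_0)$. The graphs are disjoint because $\epsilon$ is small. Let $\mathcal M_1$ be the closure of the set of points enclosed by an odd number of them. Changing $\xi_{il}$ changes the label on $Z_{il}$ and, up to a null set, nowhere else.

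Since $\beta\le\lambda^2/\epsilon$, we have $a_i/w\le C/(c_4C_1)\le1$. Each graph therefore has bounded area and curvature $O(1+a_i/w^2)$. It follows that $\lambda(\Sigma_\xi)\le Ck\le\lambda$. By (A.6),
$$\beta_\eta(\Sigma_\xi)\le C(k+\epsilon/w^2)\le C(c_4\lambda+\beta/C_1^2)\le\beta.$$
So all these labelings belong to the family, and $n=kn_0\asymp\lambda(\beta/\epsilon)^{(d-1)/2}$.

**Counting.** Use the subfamily with the larger $n$, so that $n\ge cH$. A network of risk at most $\epsilon$, thresholded at $1/2$, errs on volume at most $4\epsilon$. This is at most $1/16$ of the volume of $\bigcup Z_i$.

Pick a uniform point in each $Z_i$. By averaging, there is a choice of points at which at least half of the $2^n$ labelings are reproduced with at most $n/8$ mistakes. A Hamming ball of radius $n/8$ has at most $2^{0.55n}$ elements. So the networks realize at least $2^{0.45n-1}$ sign patterns on these points. By the Sauer–Shelah lemma, their VC dimension is at least $cn$.

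Restricted to $\mathbb R^{d+1}$, all networks of size at most $N$ fit into one acyclic architecture with $O(N^2)$ parameters and $N+1$ units. Hence $N^3\ge cn$.

For the second inequality we may assume $N<n/4$. There are at most $2^{N+1}$ layered architectures of size at most $N$. One of those with depth at most $L$ therefore realizes at least $2^{0.2n-2}$ patterns. Hence $N^2L\log(2N)\ge cn$. ∎

**Lower bound in Corollary 1.** Use the second subfamily, with $\xi$ uniform. Suppose that there are at most $n/(1280\epsilon)$ samples. By Markov's inequality, with probability at least $0.9$, at least half of the regions $Z_{il}$ contain no sample. These regions have total volume at least $32\epsilon$, and their labels remain uniform given the sample. By symmetry, the thresholded output errs on at least half of this volume with probability at least $1/2$. The risk therefore exceeds $\epsilon$ with probability at least $0.45>1/3$. ∎

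### A.6 The Examples

The first row of the table follows from $\beta_\eta\le\lambda/\eta$, and the third from (A.6).

For the fourth row, a planar section of a convex body has one bar. A section of a round torus is part of a curve of degree at most four, so it has boundedly many bars. The planes meeting a bounded region have bounded measure, which gives $\beta_\eta=O(m)$. The area bound follows from (A.1).

In the second row, the constants may depend on $s$ and on the $C^s$ bounds. Suppose that a line crosses $\Sigma$ at angle $\theta$. It cannot meet $\Sigma$ again within distance $t_0=c\theta^{1/(s-1)}$. At distance $t_0/2$ from the crossing, it is at least $c\theta t_0$ away from $\Sigma$. Any cap cut off by this line and starting at this crossing therefore has height at least $c\theta^{s/(s-1)}$.

So caps of height at most $\eta$ start at crossings with $\theta\le C\eta^{1-1/s}$. Crossings at angle at most $\theta$ have Crofton measure $O(\theta^2\operatorname{area}(\Sigma))$. Thus $K_\eta(\Sigma)=O(\eta^{2-2/s})$. Averaging over the length of the Gaussian sweeping vector gives $\beta_\eta=O(\eta^{1-2/s})$. ∎
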